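# Random graphs minimize bi-partition modularity for arbitrary degree distribution in the sparse, large-degree limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest bi-partition modularity that a graph of $N$ nodes with a given degree distribution can have. We work in the limit where $\langle k\rangle\to\infty$, $\langle k\rangle=N^{o(1)}$, and the law of $k/\langle k\rangle$ converges to an arbitrary law of mean one. Nothing is assumed about short cycles or degree correlations. The minimum is asymptotically attained by the uncorrelated random graph and equals $U\langle\sqrt k\rangle/\langle k\rangle$, with $U$ given by a Parisi formula. Reichardt and Bornholdt predicted that $U$ is always the Sherrington–Kirkpatrick constant $0.763\ldots$ We show that it is strictly larger unless the limit law has a single nonzero value, and that it approaches $\sqrt{2/\pi}$ for power laws whose exponent decreases to 2.

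---

Consider a simple graph with $N$ nodes, $M$ edges, adjacency matrix $A$, degrees $k_i$ and mean degree $d=\langle k\rangle$. The largest modularity [1] of a division of its nodes into two groups is

$$Q_2=\frac1{4M}\max_{\sigma\in\{\pm1\}^N}\sigma^TB\sigma,\qquad B=A-A^0,\qquad A^0_{ij}=\frac{k_ik_j}{Nd}.\tag{1}$$

Fluctuations alone give random graphs a positive modularity [2], so a measured value is usually compared with that of a random graph with the same degree distribution. We ask whether a network can fall below this reference value. Could one make a graph less modular than random by attaching hubs to nodes of low degree, or by arranging short cycles?

For Erdős–Rényi graphs, Fu and Anderson [3] related the optimal bisection to the ground state energy $P_*=0.763\ldots$ of the Sherrington–Kirkpatrick (SK) model. Dembo, Montanari and Sen [4] proved this at large degree. Reichardt and Bornholdt (RB) [5] treated arbitrary degree distributions with replicas and predicted

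$$Q_2\simeq P_*\,\langle\sqrt k\rangle/\langle k\rangle.\tag{2}$$

Rigorous variational formulas for maximum cuts of inhomogeneous random graphs were given later [6].

Less is known for arbitrary graphs. Building on Alon's bisection method [7], Agdur, Kamčev and Skerman [8] showed that every graph of small maximum degree has modularity at least about $0.265\langle\sqrt k\rangle/\langle k\rangle$. They noted that random graphs are therefore minimal up to a constant factor. El Alaoui, Montanari and Sellke [9] reached the constant $P_*$ on regular, locally tree-like graphs, under a hypothesis on the SK model that has since been proved [10,11]. We find the exact constant for every degree distribution, without structural assumptions.

Let $W$ be a Brownian motion. For nondecreasing integrable $\gamma\ge0$ on $[0,1)$, the zero temperature Parisi functional is

$$\mathsf P(\gamma)=\sup_{v}\mathbb E\Big[\Big|W_1+\int_0^1\gamma v_t\,dt\Big|-\frac12\int_0^1\gamma\,(v_t^2+t)\,dt\Big],\tag{3}$$

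where $v$ runs over adapted processes with $|v|\le1$. Equivalently, $\mathsf P(\gamma)=\Phi(0,0)-\frac12\int t\gamma$, where $\Phi_t+\frac12(\Phi_{xx}+\gamma\Phi_x^2)=0$ and $\Phi(1,x)=|x|$. Its minimum is $P_*$ [12].

Give node $i$ the length $a_i=\sqrt{k_i/d}$, and let $\rho_N$ be the empirical law of the $a_i$. We assume that, as $N\to\infty$,

$$d\to\infty,\qquad d=N^{o(1)},\qquad\rho_N\to\rho\ \text{weakly},\qquad\int a^2\,d\rho=1.\tag{4}$$

Define

$$\mathcal E(\rho)=\inf_\gamma\int a\,\mathsf P(a\gamma)\,d\rho(a),\qquad U(\rho)=\mathcal E(\rho)\Big/\int a\,d\rho .\tag{5}$$

**Theorem 1.** *(i) Every sequence of graphs satisfying (4) has*

$$Q_2\ge\big(U(\rho)-o(1)\big)\frac{\langle\sqrt k\rangle}{\langle k\rangle}.$$

*(ii) Let the $k_i$ be positive weights satisfying (4) and $\max_i k_i^2\le Nd$. Join each pair of nodes independently with probability $A^0_{ij}$ [13]. Then the realized degrees satisfy (4), and equality holds in (i), both in probability.*

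**Theorem 2.** *For every law $\rho$ on $[0,\infty)$ with second moment one, $P_*\le U(\rho)\le\sqrt{2/\pi}$. Equality holds on the left if and only if $\rho$ gives all its mass on $(0,\infty)$ to one point. If $a^2$ has a Pareto density proportional to $x^{-\kappa}$, then $U\to\sqrt{2/\pi}$ as $\kappa\downarrow2$.*

The ensemble in (ii) is the one used in the calculation of RB. Restrictions like those in (4) are needed. Incidence graphs of projective planes have $d\asymp\sqrt N$ and, by their spectrum, $Q_2\le1/(2\sqrt d)$. Very unbalanced complete bipartite graphs violate the last condition in (4) and have $Q_2=0$.

To prove (i), we regard the given graph as the variance matrix of a spin glass in which each node is its own species. We show that the equations of state of this model have a solution without jumps in the overlap. If $Q_2$ is small, this solution has at least the value of the uncorrelated model, up to a small error. A local randomized rule then realizes that value on the graph itself.

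We first record two consequences of (3). If $v$ is a martingale with $|v|\le1$, then $|y|\ge v_1y$ gives

$$\mathsf P(\gamma)\ge\mathbb E\,v_1W_1+\frac12\int\gamma\,(\mathbb Ev_t^2-t)\,dt.\tag{6}$$

Next, the function $r(a)=\mathsf P(a\gamma)-\frac a2\int(1-t)\gamma$ is convex. It lies in $[0,\sqrt{2/\pi}]$, by (3) and by (6) with $v\equiv1$. Hence $a\,r(a)$ is 1-Lipschitz. Among laws of second moment one, $\mathcal E$ is therefore 1-Lipschitz in the Wasserstein distance $W_1$, and so weakly continuous. Taking $\gamma=0$ shows $\mathcal E<1$.

We begin with the single site problem at positive temperature. Let $\nu$ be a compactly supported probability measure on $[0,\infty)$, and put $m(s)=\nu([0,s])$. Let $u$ and $X$ solve

$$u_s+\tfrac12(u_{xx}+mu_x^2)=0,\qquad dX_s=m\,u_x(s,X_s)\,ds+dW_s,\qquad X_0=0,$$

with $u=\ln\cosh x-s/2$ for $s\ge\max\operatorname{supp}\nu$. Write

$$\psi(\nu)=u(0,0),\quad C_s=u_{xx}(s,X_s),\quad\Gamma(s)=\mathbb E\,u_x(s,X_s)^2,\quad D(s)=\mathbb E\,C_s^2.$$

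The following facts are standard for measures supported in a fixed interval [10,14,15]. The function $u$ is even in $x$, with $|u_x|<1$ and $0<u_{xx}\le1$, and each higher $x$-derivative is uniformly bounded. Along $X$,

$$du_x=C\,dW,\qquad dC=-mC^2ds+u_{xxx}\,dW,\tag{7}$$

so $\Gamma'=D$. Both $\psi$ and $\Gamma$ are weakly continuous in $\nu$, the latter locally uniformly in $s$. Finally, $\psi$ is strictly convex, and its derivative in the direction $\tilde\nu-\nu$ is $\frac12\int(\tilde m-m)\Gamma\,ds$.

We also use Lopatto's shape inequalities [10, Propositions 3.1 and 4.1]. Fix $s>0$ with $m=m(s)>0$, and write the density of $X_s$ as $e^{mu-V}$. Set

$$b=mu_x,\quad c=b_x,\quad z=-\frac{u_{xxx}}{2u_{xx}},\quad w=z-b,\quad r=w_x,\quad p=V_x,\quad H=z^2+c-2r.$$

Then $z$, $r$ and $H_x$ are bounded, and for $x\ge0$

$$r\ge0,\qquad H_x\ge0,\qquad p_x\ge1/s,\qquad p_{xx}\le0.\tag{8}$$

On an interval where $m$ is a positive constant, Lopatto showed that $D$ has no interior maximum, and Pei [16] that $D$ is convex. Adjacency matrices are indefinite, and for them we need stronger statements. We obtain these by extending Lopatto's covariance method.

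**Lemma 1.** *On an open interval where $m$ is a positive constant, $f=D'/(2D)$ satisfies $f'>0$. Where $f>0$, it satisfies $f'\ge\frac52f^2$.*

*Proof.* Let $[\,\cdot\,]$ and $[\,\cdot\,;\cdot\,]$ denote mean and covariance under the density proportional to $u_{xx}^2e^{mu-V}$. With $n=p+w$, its logarithmic derivative is $-(n+3z)$. Put $g^*=g(n+3z)-g_x$. Integration by parts gives

$$[g^*]=0,\qquad[h;g^*]=[g\,h_x].\tag{9}$$

There are no boundary terms, because the density has Gaussian tails and all our functions grow at most polynomially.

Call an even function *increasing* if it is nondecreasing in $|x|$. Two such functions have nonnegative covariance. The functions $b,w,z,p,n$ are odd and nondecreasing, so their pairwise products are increasing. We have

$$c_x=-2zc,\qquad z_x=r+c,\qquad r_x=zr-\tfrac12H_x .$$

Hence $-c$, $H$, $z^2+c$ and $3zn-r$ are increasing. So are

$$\varphi=2z^2-c,\qquad Y_0=p^2-p_x,\qquad Y=n^2-p_x,\qquad \Psi=z^*-\varphi=zn+\tfrac12(z^2-c+H).$$

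Taking $h=r$ in (9) gives

$$\big[r\,(g_x-g(n+2z))\big]=\tfrac12[H;g^*]=\tfrac12[gH_x].\tag{10}$$

By Itô's formula,

$$D'=\mathbb E(u_{xxx}^2-2mC^3),\qquad D''=\mathbb E(u_{xxxx}^2-12mCu_{xxx}^2+6m^2C^4).$$

Since $u_{xxxx}=2(\varphi-r)u_{xx}$, this says that $f=[\varphi]$ and

$$f'=2[\varphi;\varphi]+[2r^2-4\varphi r-24cz^2+3c^2].$$

Now $Y=n^*-3z^*+4\varphi+H$ and $\varphi_x=z(4r+6c)$. By (9),

$$f'=\tfrac12[\varphi;Y-H]+\big[2r^2-2z^2r+4cr-2znr+3c(c-5z^2-zn)\big].$$

The identity $[(cz)^*]=0$ turns the last summand into $-3cr$. Using (10) with $g=z$, we arrive at

$$f'=\tfrac12[\varphi;Y]+\tfrac12[H;\Psi]+[r^2-znr].\tag{11}$$

For the first claim, (10) with $g=w$ gives

$$[r^2-znr]\ge[r(2w^2+wb-pb)]\ge-[pbr].$$

To bound this term, introduce $\Theta=4wb-c-b^2$. It is increasing because $\Theta_x=4br+6cw$. Moreover $\varphi=2w^2+\Theta+3b^2$, and

$$p^*=Y_0+4pw+3pb,\qquad b^*=pb+\Theta+4b^2,\qquad w^*=pw+\tfrac12(7w^2+\Theta+H).$$

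Pointwise, $10\,pbr=p\Theta_x+6\,pw\,b^*-6\,pb\,w^*$. Averaging and using (9),

$$\begin{aligned}10[pbr]&=[\Theta;p^*]+6[pw;b^*]-6[pb;w^*]\\&=[\Theta;Y_0]+[pw;10\Theta+24b^2]-3[pb;7w^2+H]\\&\le[\varphi;Y_0]+10[\varphi;pw].\end{aligned}$$

Since $Y=Y_0+2pw+w^2$, equation (11) yields $f'\ge\frac25[\varphi;Y_0]$. This is positive, as both functions are strictly increasing.

For the second claim, write $\bar r=[r]$, and note that $f'\ge[r^2-znr]$ by (11). Use $2r=z^2+c-H$ together with (10), first for $g=z$ and then for $g=n$:

$$\begin{aligned}{}[r^2-znr]&=\bar rf+\tfrac12[z^2+c;\varphi]+\tfrac12[H;\Psi]\ \ge\ \bar rf,\\ [r^2-2znr]&=\bar r[Y]+\tfrac12[z^2+c;Y]+\tfrac12[H;3zn-r]\ \ge\ \bar r\,(\bar r-3[zn]).\end{aligned}$$

Here $[Y]=\bar r-3[zn]$ comes from $[n^*]=0$. Adding $[r^2]\ge\bar r^2$ to the second line gives $f'\ge\bar r^2-\frac32\bar r[zn]$.

From $[z^*]=0$ we get $\bar r-[zn]=[3z^2-c]\ge\frac32f$. From $[w^*]=0$ we get $\bar r=[w(n+3z)]\le4[zn]$. Therefore

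$$\bar r\ge2f,\qquad f'\ge\max\{\bar rf,\ \tfrac94\bar rf-\tfrac12\bar r^2\}.$$

For $f>0$, the first entry is at least $\frac52f^2$ when $\bar r\ge\frac52f$. The second is at least $\frac52f^2$ when $2f\le\bar r\le\frac52f$. ∎

**Lemma 2.** *On a bounded interval as in Lemma 1, let $D$ have mean $\bar D$, left end value $D^0$ and right end value $D^1$. Then*

$$\bar D<\Big(\frac{(D^0)^{\alpha}+(D^1)^{\alpha}}2\Big)^{1/\alpha},$$

*with $\alpha=\frac13$ if $D^0\ge D^1$ and $\alpha=-\frac13$ if $D^0<D^1$.*

*Proof.* By Lemma 1, $D$ is strictly log-convex. Hence $\bar D$ is less than the logarithmic mean of $D^0$ and $D^1$, which is at most their power mean of order $\frac13$ [17].

Now let $D^0<D^1$. By Lemma 1, $D^{-7/6}$ increases on a possibly empty initial interval and is concave afterwards. It therefore lies above its chord, which is decreasing. With $D^0=x^{-6}$ and $D^1=y^{-6}$, integration gives $\bar D\le7(x-y)/(x^7-y^7)$. By homogeneity, take $xy=1$ and put $v=x^2+y^2>2$. The claim follows from

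$$8\,\frac{x^7-y^7}{x-y}-7v^3=(v-2)(v^2+10v+4)>0.\qquad∎$$

The next property is the concavity behind the work of Chen, Issa and Mourrat [18]. We include a proof, which uses a monotonicity going back to Panchenko [19].

**Lemma 3.** *Let $s,\tilde s:[0,1]\to[0,\infty)$ be continuous and strictly increasing. Let $\nu,\tilde\nu$ be the images under them of a probability measure $\mu$. Then*

$$\psi(\tilde\nu)\le\psi(\nu)-\frac12\int\Gamma_\nu(s(t))\,\big(\tilde s(t)-s(t)\big)\,d\mu(t).$$

*Proof.* By continuity, it suffices to treat $\nu=\sum_j\mu_j\delta_{s_j}$ with finitely many atoms $0<s_1<s_2<\cdots$. We have $\partial\psi/\partial s_j=-\frac12\mu_j\Gamma(s_j)$, so we must show that $\psi$ is concave in $(s_j)$.

Raising $m$ raises $u_x$ on $x>0$, by the maximum principle for $\partial_su_x+\frac12u_{xxx}+mu_xu_{xx}=0$ with $u_x(s,0)=0$. It thus raises the drift of the reflected diffusion $|X|$, and hence raises $\Gamma$. So $\partial\Gamma(s_j)/\partial s_i\le0$ for $i\ne j$.

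Shifting all atoms to the right by the same amount replaces the starting point $0$ by a Gaussian variable. By the same comparison, this raises every $\Gamma(s_j)$. The symmetric matrix $-\nabla^2\psi$ therefore has nonpositive off-diagonal entries and nonnegative row sums, so it is positive semidefinite. ∎

We now couple $N$ sites through a symmetric matrix $S$ with positive entries. Fix a positive probability vector $\pi$. Let $\mathcal T$ be the set of coordinatewise nondecreasing curves $\tau:[0,1]\to[0,1]^N$ with $\pi\cdot\tau(t)=t$. These curves are uniformly Lipschitz, so $\mathcal T$ is compact and convex.

For $\tau\in\mathcal T$, put $s=S\tau$. Each $s_i$ is Lipschitz, with positive derivative almost everywhere. Given a probability measure $\mu$ on $[0,1]$, let $\nu_i$ be its image under $s_i$. We label the single site objects of $\nu_i$ by $i$. The multi-species Parisi functional [20,21] is

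$$\mathcal F_S(\tau,\mu)=\sum_i\psi(\nu_i)+\frac14\mathbf 1^TS\mathbf 1+\frac14\int\tau^TS\tau\,d\mu.\tag{12}$$

**Lemma 4.** *There are $\tau$ and $\mu$ such that $\operatorname{supp}\mu$ is an interval $[0,t_*]$, possibly a point, and*

$$\Gamma_i(s_i(t))=\tau_i(t)\quad\text{for all }i\text{ and }t\le t_*,\tag{13}$$

$$\sum_i\int_0^{s_i(t_*)}\mathbb E\,C_{i,s}\,ds\ \ge\ \mathcal F_S(\tau,\mu)-\frac N4.\tag{14}$$

*Proof.* Given $\tau$, let $\mu$ minimize (12). By strict convexity it is unique, and it therefore depends continuously on $\tau$. Put $q_i(t)=\Gamma_i(s_i(t))$ and $\theta=\pi\cdot q$. The function $\theta$ increases strictly from $0$ to $\theta(1)<1$.

Define $\tilde\tau\in\mathcal T$ by requiring that $\tilde\tau\circ\theta=q$ and that $\tilde\tau$ be affine on $[\theta(1),1]$. These two conditions pass to uniform limits, so $\tau\mapsto\tilde\tau$ is continuous. By Schauder's theorem it has a fixed point. For this point, $q(t)=\tau(\theta(t))$.

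The first variation of (12) shows that every point of $\operatorname{supp}\mu$ minimizes

$$\Omega(t)=\sum_i\int_0^t(\tau_i-q_i)\,ds_i.$$

Almost everywhere, $\Omega'(t)$ has the sign of $t-\theta(t)$. A minimum point $t$ therefore has $\theta(t)=t$, so that $q(t)=\tau(t)$ and $t<1$.

There are also points $t'>t$, arbitrarily close to $t$, with $\theta(t')\le t'$. For $\delta=\tau(t')-\tau(t)$ this means $\bar D_i(S\delta)_i\le\delta_i$, where $\bar D_i$ is the mean of $D_i$ over $[s_i(t),s_i(t')]$. In particular all $\delta_i>0$. We have $y^TSy\le\sum_iy_i^2(S\delta)_i/\delta_i$ for every vector $y$. Letting $t'\downarrow t$ gives the stability condition

$$y^TSy\le\sum_i\frac{y_i^2}{D_i(s_i(t))}\qquad(t\in\operatorname{supp}\mu,\ y\in\mathbb R^N).\tag{15}$$

Suppose $t_1=\min\operatorname{supp}\mu>0$. Below $s_i(t_1)$ we have $m=0$, so $D_i'=\mathbb Eu_{xxx}^2>0$. Then $y=\tau(t_1)$ satisfies $y_i<D_i(s_i(t_1))(Sy)_i$, contradicting (15). Hence $0\in\operatorname{supp}\mu$.

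Suppose next that $t_0<t_1$ are the ends of a gap in the support. Put $\delta=\tau(t_1)-\tau(t_0)$, so that $\delta_i=\bar D_i(S\delta)_i$. Lemma 2 provides, for each $i$, a number $e_i\in[0,1)$ for which one row of the following table applies. Define $g_i,h_i$ by that row.

| $\bar D_i/D_i^0$ is below | $\bar D_i/D_i^1$ is below | $g_i$ | $h_i$ |
|---|---|---|---|
| $(1+e_i)^{-3}$ | $(1-e_i)^{-3}$ | $(1+e_i)^2$ | $(1-e_i)^2$ |
| $(1+e_i)^{3}$ | $(1-e_i)^{3}$ | $(1+e_i)^{-1}$ | $(1-e_i)^{-1}$ |

Apply (15) at $t_0$ with $y_i=\delta_ig_i$ and at $t_1$ with $y_i=\delta_ih_i$, and add:

$$\sum_{ij}S_{ij}\delta_i\delta_j(g_ig_j+h_ih_j)\le\sum_i\delta_i(S\delta)_i\Big(\frac{\bar D_i}{D_i^0}g_i^2+\frac{\bar D_i}{D_i^1}h_i^2\Big)<2\,\delta^TS\delta.$$

But $g_ig_j+h_ih_j\ge2$ for all $i,j$. For two sites of the first row, this follows from $(1+e_i)(1+e_j)+(1-e_i)(1-e_j)\ge2$. For two of the second row, it follows from $g_ig_jh_ih_j\ge1$. For one of each, it is the Cauchy–Schwarz inequality. This contradiction shows that there is no gap, and proves (13).

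Finally, fix a site and put $s^*=s_i(t_*)$. Itô's formula gives

$$\psi=\mathbb E\ln\cosh X_{s^*}-\frac{s^*}2-\frac12\int_0^{s^*}m\Gamma,\qquad\mathbb E\,X_{s^*}\tanh X_{s^*}=\int_0^{s^*}(\mathbb EC+m\Gamma).$$

Write $\tau_*=\tau(t_*)$. By (13),

$$2\sum_i\int_0^{s_i(t_*)} m_i\Gamma_i=\tau_*^TS\tau_*-\int\tau^TS\tau\,d\mu.$$

Since $\ln\cosh x\le x\tanh x$, the value $\mathcal F_S$ exceeds the left side of (14) by at most $\frac14(\mathbf1-\tau_*)^TS(\mathbf1-\tau_*)$. At time $s^*$ we have $u_{xx}=1-u_x^2$, so $(1-\tau_{*i})^2\le D_i$. Now (15) gives (14). ∎

For the uncorrelated model, (12) reduces to (5). Take $\pi_i=k_i/(Nd)$ and $S^0=\beta^2A^0/d$. Then $(S^0\tau)_i=\beta^2a_i^2t$ and $\tau^TS^0\tau=\beta^2Nt^2$ for every $\tau\in\mathcal T$. Rescale time by $\beta^2a_i^2$ and space by $\beta a_i$, and use $0\le|x|-\ln\cosh x\le\ln2$. With $\gamma(t)=\beta\mu([0,t])$, we obtain

$$0\le\beta\sum_ia_i\mathsf P(a_i\gamma)-\mathcal F_{S^0}(\tau,\mu)\le N\ln2.\tag{16}$$

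It remains to turn (13) into a partition. Following Subag [22], Montanari [23] and Ref. [9], we build the magnetizations from many small orthogonal steps. Short cycles rule out the usual analysis of message passing. Instead we correlate the steps by nonnegative test vectors, in the spirit of the Alon–Boppana argument [24].

**Lemma 5.** *Give the edges of a graph weights $J_{ij}\ge0$, and put $\|J_i\|^2=\sum_jJ_{ij}^2$. For every integer $L\ge1$ there are nonnegative unit vectors $\xi_i\in\mathbb R^N$ with*

$$\sum_{\text{edges}}J_{ij}\,\xi_i\cdot\xi_j\ge\sum_i\Big(\big(1-\tfrac1L\big)\|J_i\|-\max_jJ_{ij}\Big).$$

*The vector $\xi_i$ is supported within distance $L$ of $i$ and depends only on the weights there.*

*Proof.* Let $P_{ij}=J_{ij}^2/\|J_i\|^2$, with $P_{ii}=1$ if $J_i=0$. Put $G=L^{-1}\sum_{n=0}^{L-1}P^n$ and $\xi_i(x)=\sqrt{G_{ix}}$. For fixed $x$, write $h_i=G_{ix}$, and assign to node $i$ the fraction $h_j/(h_i+h_j)$ of the term $J_{ij}\sqrt{h_ih_j}$.

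If $h_i$ and $\|J_i\|$ are positive, node $i$ receives

$$\|J_i\|\,h_i\sum_j\frac{y_j^{3/2}}{y_j+P_{ij}},\qquad y_j=\frac{P_{ij}h_j}{h_i}.$$

Each summand increases with $y_j$, so we may lower the $y_j$ until they add up to $Y=\min(1,\sum_jy_j)$. Put $\epsilon=\max_j\sqrt{P_{ij}}$. Cauchy–Schwarz bounds the sum below by

$$\frac{Y^2}{\sum_j\sqrt{y_j}\,(y_j+P_{ij})}\ge\frac{Y^2}{Y+\epsilon}\ge Y-\epsilon.$$

In all cases, node $i$ thus receives at least $\|J_i\|\min(G_{ix},(PG)_{ix})-G_{ix}\max_jJ_{ij}$. Now sum over $x$, noting that $G$ and $PG$ have $L-1$ of their $L$ terms in common. ∎

Attach independent random labels to the nodes. Call a family $(f_i)$ *$R$-local* if each $f_i$ is a function of the labels within distance $R$ of $i$. The function itself may depend on the whole graph. Let $\Lambda_R$ be the maximum of $\sum_{\text{edges}}\xi_i\cdot\xi_j$ over nonnegative vectors of norm at most one, with $\xi_i$ supported within distance $R$ of $i$.

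**Lemma 6.** *(a) There are $R$-local spins of mean zero with $\sum_{\text{edges}}\mathbb E\sigma_i\sigma_j\ge\frac2\pi\Lambda_R$.*

*(b) If $f$ and $g$ are $R$-local with variances at most one, then $\sum_{ij}A_{ij}|\mathrm{Cov}(f_i,g_j)|\le4\Lambda_R$.*

*Proof.* For (a), the optimal $\xi_i$ may be taken of norm one. Use Gaussian labels $\omega$ and put $\sigma_i=\operatorname{sign}(\xi_i\cdot\omega)$, as in [25]. Then $\mathbb E\sigma_i\sigma_j=\frac2\pi\arcsin(\xi_i\cdot\xi_j)\ge\frac2\pi\xi_i\cdot\xi_j$.

For (b), reveal the labels in a fixed order. Let $\xi_i^f(x)$ be the $L^2$ norm of the martingale increment of $f_i$ at node $x$. These vectors are admissible, and $|\mathrm{Cov}(f_i,g_j)|\le\xi_i^f\cdot\xi_j^g$. Apply the definition of $\Lambda_R$ to $(\xi^f+\xi^g)/2$. ∎

**Lemma 7.** *For all $K\ge1$ and $\varepsilon>0$ there are $R,T,d_0$ with the following property. Suppose a graph has $d\ge d_0$, $\max_ik_i\le Kd$, and*

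$$y^TBy\le Nd/T\quad\text{for all }y\in[-1,1]^N.\tag{17}$$

*Then there are $R$-local spins of mean zero with*

$$\sum_{\text{edges}}\mathbb E\sigma_i\sigma_j\ge(\mathcal E(\rho_N)-\varepsilon)N\sqrt d.$$

*Proof.* Fix $\beta=L=\lceil4/\varepsilon\rceil$ and put $R=TL+1$. Below, $O(\cdot)$ hides constants that depend only on $\beta$ and $K$. Isolated nodes receive independent fair signs and are omitted from all vectors and matrices. By Lemma 6(a), we may assume

$$\Lambda_R\le2N\sqrt d.\tag{18}$$

Put $\hat A=(1-1/T)A+A^0/T$. This matrix has positive entries and row sums $k_i$. Apply Lemma 4 to $S=\beta^2\hat A/d$ and $\pi_i=k_i/(Nd)$. Lemma 3 with $\tilde s=S^0\tau$, followed by (13) and (17), gives

$$\mathcal F_{S^0}(\tau,\mu)\le\mathcal F_S(\tau,\mu)+\frac14\int\tau^T(S-S^0)\tau\,d\mu\le\mathcal F_S(\tau,\mu)+O(N/T).$$

Only an upper bound on $B$ enters here, which is why disassortative correlations cannot lower the value. With (14) and (16) we get

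$$\frac1\beta\sum_i\int_0^{s_i(t_*)}\mathbb EC_{i,s}\,ds\ge N\big(\mathcal E(\rho_N)-1/\beta-O(1/T)\big).\tag{19}$$

Divide $[0,t_*]$ into $T$ equal steps. Let $\Delta_\ell$ and $\delta_\ell=S\Delta_\ell$ be the increments of $\tau$ and $s$ in step $\ell$. We claim that most nodes make only small steps.

The nonnegative vectors $h_\ell=\Delta_\ell+\delta_\ell/(\beta^2K)$ satisfy $\sum_\ell h_\ell\le2$ and $k\cdot h_\ell\le2Nd/T$. Apply (17) to $y=\frac12\sum_\ell\pm h_\ell$ and average over the signs. This gives $\sum_\ell h_\ell^T\hat Ah_\ell\le8Nd/T$. Keeping only the cross terms on the left, we find

$$\sum_{i,\ell}\delta_{i\ell}^2=O(N/T).\tag{20}$$

So the set $Z=\{i:\sum_\ell\delta_{i\ell}^2>T^{-1/2}\}$ has $O(NT^{-1/2})$ elements.

The label of node $j$ consists of $T$ independent Brownian motions $\omega_{j\ell}$ on $[0,1]$ and one uniform variable. In round $\ell$, each node $i$ runs its diffusion $X_i$ for a further time $\delta_{i\ell}$, as follows. Let $C_{i\ell}$ be its value of $C$ at the start of the round. Put $w_{i\ell}=\sqrt{\delta_{i\ell}}\,C_{i\ell}$ for $i\notin Z$, and $w_{i\ell}=0$ for $i\in Z$. Take the vectors $\xi_{i\ell}$ of Lemma 5 for the edge weights $J_{ij}=w_{i\ell}w_{j\ell}$, and drive $X_i$ by

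$$\sqrt{\delta_{i\ell}}\sum_j\xi_{i\ell}(j)\,\omega_{j\ell}(\,\cdot\,/\delta_{i\ell}).$$

Given the earlier rounds, this is a standard Brownian motion. Each $X_i$ therefore has exactly its single site law. (If $t_*=0$, nothing moves.)

Let $v_i=\tanh X_i(s_i(t_*))$ for $i\notin Z$, and $v_i=0$ for $i\in Z$. Use the uniform labels to draw spins with conditional means $v_i$. These spins are $TL$-local and have mean zero, and $\mathbb E\sigma_i\sigma_j=\mathbb Ev_iv_j$ on edges.

By (7), $\mathbb E(C_s-C_{s'})^2=O(|s-s'|)$, and both $\mathbb EC_s$ and $D(s)$ are Lipschitz. Hence, for every $i$, the sum

$$\tilde v_i=\sum_{\ell,j}w_{i\ell}\,\xi_{i\ell}(j)\,\omega_{j\ell}(1)$$

is within $O(T^{-1/4})$ of $v_i$ in $L^2$. By Lemma 6(b) and (18), replacing $v$ by $\tilde v$ changes $\sum_{\text{edges}}\mathbb Ev_iv_j$ by $O(T^{-1/4}N\sqrt d)$.

Different rounds are orthogonal. With $Y_{i\ell}=d^{-1}\sum_jA_{ij}w_{j\ell}^2$, Lemma 5 gives

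$$\sum_{\text{edges}}\mathbb E\tilde v_i\tilde v_j\ge\big(1-\tfrac1L\big)\sqrt d\,\sum_{i,\ell}\mathbb E\,w_{i\ell}\sqrt{Y_{i\ell}}-O(TN).\tag{21}$$

The $Y_{i\ell}$ are bounded and $R$-local. They concentrate, since Lemma 6(b) and (18) give

$$\sum_i\mathrm{Var}\,Y_{i\ell}=\frac1d\sum_{ij}A_{ij}\,\mathrm{Cov}(Y_{i\ell},w_{j\ell}^2)=O(N/\sqrt d).$$

Their means are fixed by (13), which gives $\mathbb Ew_{j\ell}^2=\Delta_{j\ell}+O(\delta_{j\ell}^2)$ for $j\notin Z$. Combining this with (20), the bound on $|Z|$, and $\sum_{ij}|A_{ij}-\hat A_{ij}|\le2Nd/T$, we obtain

$$\sum_{i,\ell}\mathbb E\,\big|Y_{i\ell}-\delta_{i\ell}/\beta^2\big|=O\big(N(T^{-1/2}+Td^{-1/4})\big).$$

We have $\sum_{i,\ell}w_{i\ell}^2=O(N)$ and $|\sqrt x-\sqrt y|^2\le|x-y|$. By Cauchy–Schwarz, we may replace $\sqrt{Y_{i\ell}}$ by $\sqrt{\delta_{i\ell}}/\beta$ in the sum in (21), at a cost $O(N(T^{-1/4}+T^{1/2}d^{-1/8}))$.

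What remains is $\beta^{-1}\sum_{i\notin Z,\,\ell}\delta_{i\ell}\,\mathbb EC_{i\ell}$. This is a Riemann sum for the left side of (19), with error $O(NT^{-1/2})$. Altogether,

$$\frac1{N\sqrt d}\sum_{\text{edges}}\mathbb E\sigma_i\sigma_j\ge\mathcal E(\rho_N)-\frac1\beta-\frac1L-O\big(T^{-1/4}+Td^{-1/8}\big).$$

Choose $T$ large, and then $d_0$. ∎

*Proof of Theorem 1(i).* We must show that $\liminf\sqrt d\,Q_2\ge\mathcal E(\rho)$, so we may pass to a subsequence with $\sqrt d\,Q_2\le1$. Rounding $y\in[-1,1]^N$ to independent spins with means $y_i$ gives

$$y^TBy\le4MQ_2+\max_ik_i=o(Nd).\tag{22}$$

Call $i$ a hub if $k_i>Kd$. Delete all edges at hubs, and use primes for the resulting graph. By (4) the $k_i/d$ are uniformly integrable. Hence $d'\ge(1-\epsilon_K)d$ for large $N$, where $\epsilon_K\to0$ as $K\to\infty$. It follows that $W_1(\rho_N,\rho_N')\le\sqrt{2\epsilon_K}$.

The new graph inherits (22). Given $y\in[-1,1]^N$, let $\lambda$ be its $k$-weighted mean over the nodes that are not hubs. Put $\hat y=(y-\lambda)/2$ on those nodes and $\hat y=0$ on hubs. Then $k\cdot\hat y=0$, so

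$$\tfrac14\,y^TB'y=\hat y^TB'\hat y\le\hat y^TA'\hat y=\hat y^TB\hat y=o(Nd).$$

Take $K$ so large that $\epsilon_K\le\frac12$, and apply Lemma 7 to the new graph with $2K$ in place of $K$. Hubs receive independent fair signs, so the deleted edges contribute zero on average. Spins at distance greater than $2R$ in the new graph are independent, and $k_i\le N$. Since $d=N^{o(1)}$,

$$\mathbb E\,\sigma^TA^0\sigma\le N+(1+Kd)^{2R+1}=O(N).$$

Inserting these spins into (1) gives

$$\sqrt d\,Q_2\ge(\mathcal E(\rho_N')-\varepsilon)\sqrt{d'/d}-o(1).$$

Let $N\to\infty$, then $\varepsilon\to0$ and $K\to\infty$, and use the continuity of $\mathcal E$. ∎

*Proof of Theorem 1(ii).* Here $k_i$, $d$ and $A^0$ refer to the weights. The realized degrees $\hat k_i$ satisfy $\mathbb E|\hat k_i-k_i|\le\sqrt{k_i}+1$. They therefore satisfy (4) in probability, $2M=(1+o(1))Nd$, and part (i) gives the lower bound.

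For the upper bound, note that the quadratic form in (1) for the realized graph equals $\min_\lambda(\sigma-\lambda\mathbf1)^TA(\sigma-\lambda\mathbf1)$. Choose $\lambda=k\cdot\sigma/(Nd)$ and write $y=\sigma-\lambda\mathbf1$. Then $A^0y=0$ and $|y_i|\le2$, so

$$2MQ_2\le F:=\max_\sigma\sum_{i<j}(A_{ij}-A_{ij}^0)\,y_iy_j.$$

The Efron–Stein inequality gives $\mathrm{Var}\,F=O(Nd)$. It thus suffices to bound $\mathbb EF$.

We pass to Gaussian couplings, in the spirit of [4]. Smooth the maximum at inverse temperature $\theta$, and replace the centered edge variables one at a time by Gaussians of the same variance. Third derivatives are $O(\theta^2)$ and third absolute moments are $O(A_{ij}^0)$. The total error is $O(N/\theta+\theta^2Nd)$, which is $O(Nd^{1/3})$ for $\theta=d^{-1/3}$.

By Jensen's inequality, adding independent centered terms can only raise the expected maximum. We may therefore raise the variances to $A_{ij}^0$ and add a diagonal. The process becomes

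$$(2Nd)^{-1/2}\,\hat\sigma^T\Pi g\Pi\hat\sigma .$$

Here $g$ has independent standard Gaussian entries, $\hat\sigma_i=\sqrt{k_i}\,\sigma_i$, and $\Pi$ projects onto the orthogonal complement of $(\sqrt{k_i})$. Since $g-\Pi g\Pi$ is independent of $\Pi g\Pi$, we may also drop $\Pi$.

The result is $\sqrt d/\beta$ times the spin glass Hamiltonian $\mathcal H(\sigma)=2^{-1/2}\sum_{ij}(S_{ij}^0)^{1/2}g_{ij}\sigma_i\sigma_j$. As $S^0$ is positive semidefinite, Guerra's bound [26] applies in its multi-species form [20]. For every $N$, $\tau$ and $\mu$ it states that

$$\mathbb E\ln\sum_\sigma e^{\mathcal H(\sigma)}\le N\ln2+\mathcal F_{S^0}(\tau,\mu).$$

Every bounded $\gamma$ has the form $\beta\mu([0,t])$ for all large $\beta$. Bounded $\gamma$ suffice in (5), since (3) is Lipschitz in $\gamma\in L^1$. Using (16) and letting $\beta\to\infty$, we get

$$\mathbb EF\le N\sqrt d\,\mathcal E(\rho_N)+O(Nd^{1/3}).\qquad∎$$

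We can now compare (5) with the RB formula (2). A node of length $a$ sees the order parameter $a\gamma$. Formula (2) would result if each degree could choose its own $\gamma$, but all degrees must share one.

*Proof of Theorem 2.* The two bounds follow from $\mathsf P\ge P_*$ and $\mathsf P(0)=\sqrt{2/\pi}$. If $a$ has a single nonzero value, rescaling $\gamma$ gives $U=P_*$.

For the remaining claims we use (6). Suppose that for each $a$ we have a martingale $v^a$ with $|v^a|\le1$, and that $\int a^2\,\mathbb E(v_t^a)^2\,d\rho\ge t$ for all $t$. Then

$$\mathcal E(\rho)\ge\int a\,\mathbb E(v_1^aW_1)\,d\rho.\tag{23}$$

By Theorem 1.3 and Proposition 3.2 of [11], the minimizer $\gamma_*$ of $\mathsf P$ is strictly increasing, and the optimal control $v_t=\Phi_x(t,X_t)$ is a martingale with $\mathbb Ev_t^2=t$. Here $dX=\gamma_*v\,dt+dW$. For this control, (6) is an equality. So $P_*=\int_0^1\chi$, where $\chi(t)=\mathbb E\Phi_{xx}(t,X_t)$. As in (7), $\chi'=-\gamma_*\mathbb E\Phi_{xx}^2=-\gamma_*$, so $\chi$ is strictly decreasing.

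For $|e|<1$, run $v$ on the clock $t+e\min(t,1-t)$, and rescale the driving Brownian motion to unit speed. The covariance $\mathbb Ev_1W_1$ becomes

$$I(e)=\frac1{\sqrt{1+e}}\int_0^{(1+e)/2}\chi+\frac1{\sqrt{1-e}}\int_{(1+e)/2}^1\chi .$$

We have $I(0)=P_*$ and $I'(0)=\frac12\big(\int_{1/2}^1\chi-\int_0^{1/2}\chi\big)<0$.

If $a$ has more than one nonzero value, the measures $a\,d\rho$ and $a^2d\rho$ are not proportional. There is then a bounded function $h$ with $\int a^2h\,d\rho=0$ and $\int ah\,d\rho<0$. Taking $e=\epsilon h(a)$ in (23), with $\epsilon>0$ small, gives $U>P_*$.

Finally, fix $a_0$ and put $t_0=\int_{a>a_0}a^2d\rho$. Take $v^a\equiv1$ for $a>a_0$, and otherwise the martingale with final value $\operatorname{sign}W_{t_0}$. Then (23) gives

$$\mathcal E(\rho)\ge\sqrt{2t_0/\pi}\int_{a\le a_0}a\,d\rho.$$

For the Pareto law, let $a_0^2$ be $y$ times the lower end of the support. We obtain

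$$U\ge\sqrt{2/\pi}\;y^{1-\kappa/2}\,(1-y^{3/2-\kappa}).$$

Let $\kappa\downarrow2$ and then $y\to\infty$. ∎

In conclusion, within the regime (4), no arrangement of the edges brings $Q_2$ below the value of the uncorrelated random graph to leading order. That value follows the $\langle\sqrt k\rangle$ law of RB to within a factor $\sqrt{2/\pi}/P_*<1.046$. For a heterogeneous limit law, however, formula (2) lies strictly below the modularity of every graph with that law, so using it as a null value overstates the excess modularity of a network. Whether random graphs are also minimal when more than two communities are allowed remains open.

---

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral, Phys. Rev. E **70**, 025101(R) (2004).

[3] Y. Fu and P. W. Anderson, J. Phys. A **19**, 1605 (1986).

[4] A. Dembo, A. Montanari, and S. Sen, Ann. Probab. **45**, 1190 (2017).

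[5] J. Reichardt and S. Bornholdt, arXiv:cond-mat/0606295.

[6] A. Jagannath, J. Ko, and S. Sen, Ann. Appl. Probab. **28**, 1536 (2018).

[7] N. Alon, Combin. Probab. Comput. **6**, 145 (1997).

[8] V. Agdur, N. Kamčev, and F. Skerman, arXiv:2307.07271.

[9] A. El Alaoui, A. Montanari, and M. Sellke, arXiv:2111.06813.

[10] P. Lopatto, arXiv:2607.11756 (version of October 2026).

[11] H.-B. Chen, arXiv:2607.18032.

[12] A. Auffinger and W.-K. Chen, Ann. Probab. **45**, 4617 (2017).

[13] F. Chung and L. Lu, Ann. Comb. **6**, 125 (2002).

[14] A. Auffinger and W.-K. Chen, Commun. Math. Phys. **335**, 1429 (2015).

[15] W.-K. Chen, Ann. Probab. **45**, 3929 (2017).

[16] Y. R. Pei, arXiv:2610.06480.

[17] T.-P. Lin, Amer. Math. Monthly **81**, 879 (1974).

[18] H.-B. Chen, V. Issa, and J.-C. Mourrat, arXiv:2606.16636.

[19] D. Panchenko, Electron. Commun. Probab. **10**, 155 (2005).

[20] A. Barra, P. Contucci, E. Mingione, and D. Tantari, Ann. Henri Poincaré **16**, 691 (2015).

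[21] D. Panchenko, Ann. Probab. **43**, 3494 (2015).

[22] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[23] A. Montanari, in *Proc. 60th IEEE Symposium on Foundations of Computer Science* (2019).

[24] A. Nilli, Discrete Math. **91**, 207 (1991).

[25] M. X. Goemans and D. P. Williamson, J. ACM **42**, 1115 (1995).

[26] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).
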